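# Joint Covariance Estimation from Few Groups: Statistical and Computational Limits in Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ centered Gaussian populations in dimension $p$, with $n$ samples each. Their covariances have norm at most one and lie in an unknown affine subspace of known dimension $r$. The truncated SVD (TSVD) estimator of Soloveychik and Wiesel was proposed for $K\ge p(p+1)/2$. We study how far this requirement can be relaxed when the loss is the average squared spectral norm. The minimax risk is of order $\min\{1,\,p/n,\,(r/n)(1+p/K)\}$ for all values of the parameters. A polynomial-time algorithm achieves the same expression with $p/\sqrt K$ in place of $p/K$, and no polynomial of degree $D$ in the samples improves on that rate by more than a factor $O(D^2)$. Under the hypergraphic planted clique conjecture, for $K=\lfloor p/2\rfloor$, $n=p^3$ and $r\le\sqrt p$, no polynomial-time estimator comes within a factor $p^{1/2-\tau}$ of the minimax risk, for any $\tau>0$. Finally, for a small constant $c$, TSVD has worst-case risk at least of order $\min\{1,rp^2/(nK)\}$ when $2\le r\le c\min\{K,n\}$ and $K\le cp^2$.

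## I. Introduction

Covariance estimates are used to extract principal directions, design beamformers and assess the variance of portfolios. These tasks require accuracy in every direction at once, so the relevant error is the spectral norm. In this norm the squared error of the Sample Covariance Matrix (SCM) is of order $p/n$ when $n\ge p$. Prior structure reduces it, and the optimal rates are known for banded, Toeplitz, sparse and other models [3].

When the structure is unknown, it may be learned from several populations that share it. Soloveychik and Wiesel [1] assumed that $K$ covariances lie in an unknown $r$ dimensional affine subspace, and proposed to truncate the SVD of the stacked SCMs. Their Cramér–Rao bound and their upper bound both give a squared Frobenius error per group of order
$$\frac rn\Big(1+\frac{p^2}{K}\Big).$$
They assume $K\ge p(p+1)/2$, so that this has the order $r/n$ available with a known structure. Inverse covariances are treated in [2]. Another line of work assumes shared or similar eigenspaces in $\mathbb R^p$ [4]–[6], and [6] gives statistical and low-degree limits for recovering a common subspace.

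The closest predecessor of our computational bounds is the single-spike block mixture of Cherapanamjeri et al. [7]. They proved a lower bound against low-degree tests which corresponds to $r=1$ and $K=p$. The underlying obstruction is that of tensor PCA [8], [9].

Our goal is to find what can be achieved in spectral norm with any number of groups. We impose no rank condition on the individual covariances and no eigenvalue gap. Three different costs of learning the structure appear:

| Estimator | Worst-case risk per group |
|---|---|
| Minimax optimal | $(r/n)(1+p/K)$ |
| Split SVD (Section IV) | $(r/n)(1+p/\sqrt K)$ |
| TSVD [1] | $(r/n)(1+p^2/K)$ |

The first two rates apply when they are below the trivial rate $\min\{1,p/n\}$. The first is sharp up to constants. Polynomials of degree $D$ cannot improve the second by more than $O(D^2)$, and for large $n$ we also support it by a reduction from a planted clique problem. The third is sharp for TSVD in the range of Theorem 6, as long as it is below one.

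Thus, when $r$ is small compared to $n$ and $p$, order $p$ groups are necessary and sufficient for the rate $r/n$. Polynomials of degree $D$ need order $p^2/D^4$ groups, which for logarithmic $D$ is essentially the requirement of [1].

Section II states the problem and describes the structures behind our examples. Section III derives the lower bounds, and Section IV presents the algorithms and their upper bounds. The longer proofs are in the Appendices.

### A. Notations

The space $\mathcal S(p)$ of symmetric matrices has dimension $l=p(p+1)/2$ and carries the trace inner product. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. A $K$-tuple in $\mathcal S(p)$ is identified with an $l\times K$ matrix through an orthonormal basis. The letters $c,C$ denote positive absolute constants which may change from line to line.

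## II. Problem Formulation and Examples

We observe independent vectors
$$x_k^i\sim\mathcal N(0,Q_k),\qquad i=1,\dots,n,\quad k=1,\dots,K.$$
For $r\ge1$, let $\mathcal Y_r$ be the set of tuples $Y=[Q_1,\dots,Q_K]$ with $0\preceq Q_k\preceq I$ that lie in an affine subspace of dimension at most $r$. Other upper bounds on the spectrum follow by scaling. Define
$$\operatorname{Risk}(\widehat Y)=\sup_{Y\in\mathcal Y_r}\frac1K\sum_{k=1}^K\mathbb E\|\widehat Q_k-Q_k\|_2^2,\qquad 
\psi(t)=\min\Big\{1,\ \frac pn,\ \frac rn(1+t)\Big\}.$$

Our lower bounds come from three structures, all with bounded condition numbers.

- **Arrowhead.** One reference sensor is correlated with the others. This structure determines the minimax rate.
- **Intermittent couplings.** Two arrays are coupled through $r$ rank-one channels, each active with a random sign in a fraction $1/r$ of the groups. This structure gives the computational bounds.
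- **Unequal powers.** The informative groups have lower power than the rest. This structure defeats TSVD.

Let $S_k=\frac1n\sum_i x_k^ix_k^{iT}$, $S=[S_1,\dots,S_K]$ and $R=S-Y$. We use three standard facts. First, $\mathbb Ee^{t(g^2-1)}\le e^{2t^2}$ for a standard normal $g$ and $|t|\le1/4$, so
$$\mathbb E\exp\langle R_k,A\rangle\le\exp(2\|A\|_F^2/n)\qquad\text{if }\|A\|_2\le n/4.\tag{1}$$
Second, (1) and a $1/4$-net of the unit sphere give, for every fixed $a\in\mathbb R^K$,
$$\mathbb E\Big\|\sum_k a_kR_k\Big\|_2^2\le C\Big(\frac pn+\frac{p^2}{n^2}\Big)|a|^2.\tag{2}$$
In particular, the better of the zero estimator and the SCM has risk at most $C\min\{1,p/n\}$. Third, for $Q,Q'\succeq I/4$,
$$\mathrm{KL}\big(\mathcal N(0,Q)\,\|\,\mathcal N(0,Q')\big)\le 8\|Q-Q'\|_F^2.\tag{3}$$

## III. Lower Performance Bounds

### A. Arbitrary Estimators

**Theorem 1.** *Every estimator satisfies $\operatorname{Risk}(\widehat Y)\ge c\,\psi(p/K)$.*

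*Proof.* We use Assouad's method. Take $d\le p$ and $s\le K$ with $\min\{d,s\}\le r$, and divide the groups into $s$ clusters of size at most $2K/s$. The groups of cluster $j$ have covariance
$$\tfrac12I+\epsilon(e_1\omega_j^T+\omega_je_1^T),\qquad \epsilon^2=\frac1{512}\min\Big\{\frac1d,\frac{s}{nK}\Big\},$$
where the $\omega_j$ are independent and uniform on $\{\pm1\}^d\times\{0\}^{p-d}$. These tuples belong to $\mathcal Y_r$ and have eigenvalues in $[1/4,3/4]$.

Flipping the $i$-th sign of $\omega_j$ moves the entry $(i,1)$ by at least $2\epsilon$. By (3), it changes the law of the data by at most $1/2$ in KL divergence. Hence each of these $d$ entries has Bayes mean squared error at least $c\epsilon^2$, in every group. The spectral norm dominates the norm of the first column, so the risk is at least $c\min\{1,ds/(nK)\}$.

The two choices $(d,s)=(\min\{r,p\},K)$ and $(d,s)=(p,\min\{r,K\})$ give the claim. ∎

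### B. Polynomial Estimators

An estimator has *degree $D$* if all its entries are polynomials of total degree at most $D$ in the $nKp$ sample coordinates. Polynomials of logarithmic degree are a common model for spectral and iterative methods [10].

**Theorem 2.** *For all $p,n,K,r,D\ge1$, every estimator of degree $D$ satisfies*
$$\operatorname{Risk}(\widehat Y)\ge \frac{c}{D^2}\,\psi\big(p/\sqrt K\big).$$

In particular, once $r\ge\sqrt K$, such estimators gain at most a factor $O(D^2)$ over treating the groups separately. By Theorem 5 below, unrestricted estimators gain as long as $r$ is small compared to both $K$ and $p$, provided $n\ge p$.

*Proof.* Theorem 1 covers the case $p=1$ and supplies the term $\min\{1,p/n,r/n\}$. Replacing $r$ by $\min\{r,\lfloor\sqrt K\rfloor\}$, it remains to prove the bound $cD^{-2}\min\{1,rp/(n\sqrt K)\}$ for $p\ge2$ and $r\le\sqrt K$. We may take $D$ even. By rescaling, we may allow $I\preceq Q_k\preceq3I$.

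We need $r$ couplings that appear independent to a polynomial of degree $D$, although at most $D$ are active in any group. Define a random set $J\subset\{1,\dots,r\}$ with $|J|\le D$ by
$$\mathbb P(J=T)=\sum_{i=0}^{D-|T|}(-1)^i\binom{r-|T|}{i}r^{-|T|-i},\qquad |T|\le D.$$
The terms alternate and do not increase in modulus, so the sum is nonnegative. Möbius inversion gives
$$\mathbb P(J\supset T)=r^{-|T|},\qquad |T|\le D.\tag{4}$$
Taking $T$ empty shows that the total mass is one.

Let $J_1,\dots,J_K$ be independent copies of $J$. Let $z_{kj}$ be an independent uniform sign if $j\in J_k$, and zero otherwise. Put $h=\lfloor p/2\rfloor$ and draw $u_j,v_j$ independently and uniformly from $\{\pm h^{-1/2}\}^h$. Set
$$\Theta_k=\sum_{j=1}^r z_{kj}u_jv_j^T,\qquad Q_k=2I+\epsilon\begin{pmatrix}0&\Theta_k\\ \Theta_k^T&0\end{pmatrix},\qquad 
\epsilon^2=\frac1{D^2}\min\Big\{1,\frac{hr}{100\,n\sqrt{2K}}\Big\},$$
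where the block matrix is padded with zeros if $p$ is odd. The affine dimension is at most $r$. Since $\|\Theta_k\|_2\le D$, we have $I\preceq Q_k\preceq3I$.

**Lemma 1.** *Under this prior, every $h\times h$ matrix estimator $\widehat\Theta$ of degree $D$ satisfies*
$$\mathbb E\langle\widehat\Theta,\Theta_k\rangle\le\frac1{2\sqrt h}\big(\mathbb E\|\widehat\Theta\|_F^2\big)^{1/2}.$$

The lemma is proved in Appendix A. Let $\widehat\Theta$ be the block of $\widehat Q_k/\epsilon$ that estimates $\Theta_k$, and let $\Delta^2=\mathbb E\|\widehat\Theta-\Theta_k\|_2^2$. By (4),
$$\mathbb E\|\Theta_k\|_F^2=\mathbb E|J|=1,\qquad \mathbb E\|\Theta_k\|_*^2\le\mathbb E|J|^2\le2.$$
Therefore
$$1=\mathbb E\langle\Theta_k-\widehat\Theta,\Theta_k\rangle+\mathbb E\langle\widehat\Theta,\Theta_k\rangle\le\sqrt2\,\Delta+\frac{\sqrt h\,\Delta+1}{2\sqrt h}\le2\Delta+\frac12.$$
So $\Delta\ge1/4$, and the Bayes risk in each group is at least $\epsilon^2/16$. ∎

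### C. Polynomial-Time Estimators

To cover general algorithms we use the following testing problem, denoted $\mathrm{PC}(K,h,\delta)$. Under the null hypothesis we observe a $K\times h\times h$ array of independent uniform signs. Under the alternative, vectors $\zeta\in\{0,1\}^K$ and $a,b\in\{0,1\}^h$ are drawn with independent entries. Those of $\zeta$ have mean $K^{-1/2-\delta}$, and those of $a,b$ have mean $h^{-1/2-\delta}$. All entries of the array with $\zeta_ka_ib_j=1$ are then set to $+1$.

Algorithms may be randomized, and we allow real arithmetic and sampling from explicit densities.

**Theorem 3.** *Fix $\tau\in(0,1)$. Let $p\to\infty$ with $p^\tau\le K\le p^2$, $Kp^2\le n\le p^{O(1)}$ and arbitrary $r\ge1$. If a polynomial-time estimator satisfies*
$$\operatorname{Risk}(\widehat Y)\le p^{-\tau}\psi\big(p/\sqrt K\big),$$
*then a polynomial-time test solves $\mathrm{PC}(K,\lfloor p/2\rfloor,\tau/5)$ with both error probabilities tending to zero.*

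The proof is given in Appendix B.

The hypergraphic planted clique conjecture [9], [11] concerns a uniformly random $3$-uniform hypergraph on $N$ vertices. It asserts that, for any fixed $\delta'>0$, no polynomial-time test detects a randomly planted clique of size at most $N^{1/2-\delta'}$ with vanishing error.

**Corollary 1.** *Assume this conjecture, and let $K=\lfloor p/2\rfloor$, $n=p^3$ and $1\le r\le\sqrt p$. The minimax risk is of order $r/n$, but for every $\tau>0$ no polynomial-time estimator has risk at most $p^{1/2-\tau}r/n$ for all large $p$.*

*Proof.* The minimax rate follows from Theorems 1 and 5. Assume $\tau<1$, and put $\delta=\tau/5$ and $h=\lfloor N/\ln N\rfloor$. Take clique size $\lceil Nh^{-1/2-\delta}\rceil$, which is at most $N^{1/2-\delta/2}$ for large $N$.

Keep the triples that cross three fixed disjoint sets of $h$ vertices. Sampling $3h$ of $N$ two-colored balls with or without replacement gives laws within $O(h/N)$ in total variation [12]. The resulting array is therefore within $o(1)$ of $\mathrm{PC}(h,h,\delta)$. Apply Theorem 3 with $p=2h$, noting that $\psi(p/\sqrt K)\ge r\sqrt p/n$. ∎

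## IV. Algorithms and Upper Performance Bounds

### A. The Split SVD Algorithm

TSVD relies on the Gram matrix of the SCMs. Its diagonal has a bias of order $p^2/n$, which varies between groups. This effect is familiar from heteroskedastic PCA [13]. We remove it by multiplying independent estimates, as in [14].

1. Divide each group into three disjoint sets of $\lfloor n/3\rfloor$ samples, and form the corresponding arrays of SCMs $S^{(1)},S^{(2)},S^{(3)}$.
2. Let $m=\min\{r+1,K\}$. Compute the orthogonal projector $\widehat P$ onto $m$ leading eigenvectors of the $K\times K$ matrix
$$\widehat H=\tfrac12\big(S^{(1)T}S^{(2)}+S^{(2)T}S^{(1)}\big).$$
3. Return $\widehat Y=S^{(3)}\widehat P$.

**Theorem 4.** *If $n\ge3$ and $p\le n\sqrt K$, Split SVD has risk at most $C(r/n)(1+p/\sqrt K)$. For all parameters, the best of Split SVD, the SCM and the zero estimator has risk at most $C\psi(p/\sqrt K)$.*

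The proof uses the following noise bounds, proved in Appendix C.

**Lemma 2.** *If $R'$ is an independent copy of $R$, then*
$$\mathbb E\|R\|_2^2\le C\,\frac{K+p^2}{n},\qquad \mathbb E\|R^TR'\|_2\le C\,\frac{K+p\sqrt K}{n}.$$

*Proof of Theorem 4.* Write $R^{(j)}=S^{(j)}-Y$ and $B=Y\widehat P-Y$, so that $\widehat Y-Y=B+R^{(3)}\widehat P$. Let $P$ be an orthogonal projector of rank $m$ with $YP=Y$, and let $\Pi$ project onto the column space of $Y$. Since $\langle\widehat H,\widehat P-P\rangle\ge0$,
$$\begin{aligned}
\|B\|_F^2&=\langle Y^TY,P-\widehat P\rangle\le\langle\widehat H-Y^TY,\widehat P-P\rangle\\
&=\langle R^{(1)}+R^{(2)},B\rangle+\langle R^{(1)T}R^{(2)},\widehat P-P\rangle\\
&\le\|\Pi(R^{(1)}+R^{(2)})\|_F\|B\|_F+2m\|R^{(1)T}R^{(2)}\|_2.
\end{aligned}$$
Consequently,
$$\|B\|_F^2\le\|\Pi(R^{(1)}+R^{(2)})\|_F^2+4m\|R^{(1)T}R^{(2)}\|_2.$$
The projector $\Pi$ is deterministic and has rank at most $m$, so by (1) the first term has mean at most $CmK/n$. Lemma 2 then gives $\mathbb E\|B\|_F^2\le Cm(K+p\sqrt K)/n$.

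Next, $R^{(3)}$ is independent of $\widehat P$, and $\|\widehat P\|_F^2=m$. By (2) and $p\le n\sqrt K$,
$$\sum_k\mathbb E\Big\|\sum_j\widehat P_{jk}R^{(3)}_j\Big\|_2^2\le Cm\Big(\frac pn+\frac{p^2}{n^2}\Big)\le\frac{Cmp\sqrt K}{n}.$$
Adding the two bounds and dividing by $K$ proves the first claim. If $n\le2$ or $p>n\sqrt K$, then $\psi(p/\sqrt K)\ge1/2$ and the zero estimator suffices. ∎

### B. A Minimax Optimal Estimator

The optimal rate is obtained by fitting standard deviations in the worst direction. Let $\mu_n=\mathbb E|g|/\sqrt n\ge1/2$, where $g\sim\mathcal N(0,I_n)$. For a candidate tuple $Y'$ define
$$Z(Y')^2=\max_{|u|=1}\sum_{k=1}^K\Big(\sqrt{u^TS_ku}-\mu_n\sqrt{u^TQ'_ku}\Big)^2.$$
Let $\widehat Y$ be a measurable minimizer of $Z$ over the compact set $\mathcal Y_r$.

**Theorem 5.** *This estimator has risk at most $C(r/n)(1+p/K)$. Hence the minimax risk is of order $\psi(p/K)$ for all $p,n,K,r\ge1$.*

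*Proof.* We first bound the loss by $Z(Y)$. Put $\Delta_k=\widehat Q_k-Q_k$. The vectors $(u^T\Delta_ku)_{k\le K}$, $u\in\mathbb R^p$, lie in one subspace of $\mathbb R^K$ of dimension at most $2r+2$. If $P$ is the orthogonal projector onto it, then
$$(u^T\Delta_ku)^2\le P_{kk}\sum_j(u^T\Delta_ju)^2.$$
Maximizing over unit $u$ and summing over $k$ gives
$$\sum_k\|\Delta_k\|_2^2\le(2r+2)\max_{|u|=1}\sum_k(u^T\Delta_ku)^2.\tag{5}$$
This is a form of the classical bound on the 2-summing norm of a finite rank operator. Since $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$ and $Z(\widehat Y)\le Z(Y)$, the maximum in (5) is at most $64Z(Y)^2$.

It remains to show that $\mathbb EZ(Y)^2\le C(K+p)/n$. There are independent standard Gaussian $n\times p$ matrices $G_k$ such that
$$\sqrt n\,Z(Y)=\max_{|a|\le1,\ |u|\le1}\sum_ka_kF_k(Q_k^{1/2}u),\qquad F_k(w)=|G_kw|-\mathbb E|G_kw|.$$
By Schechtman's lemma [15, Section 11.1], the sub-Gaussian norm of $F_k(w)-F_k(w')$ is at most $C|w-w'|$. The $F_k$ are independent and centered, and $F_k(0)=0$. The increments of the process in $(a,u)$ therefore have sub-Gaussian norm at most $C(|a-a'|+|u-u'|)$. The tail form of Dudley's inequality [15, Section 8.1], applied on the product of the two balls, gives $n\,\mathbb EZ(Y)^2\le C(K+p)$.

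The last assertion follows from Theorem 1 and the trivial rate $\min\{1,p/n\}$. ∎

### C. TSVD Performance

We use TSVD as defined in [1]. It stacks the vectors $\operatorname{vech}(S_k)$ of lower triangular entries, subtracts their mean, keeps $r$ singular components, and restores the mean.

**Theorem 6.** *TSVD always has risk at most $C(r/n)(1+p^2/K)$. There is an absolute constant $c_0>0$ such that, if $2\le r\le c_0\min\{K,n\}$ and $K\le c_0p^2$, its risk is at least*
$$c\min\Big\{1,\frac{rp^2}{nK}\Big\}.$$

The proof is given in Appendix D. The upper bound has the order stated in [1] and needs no condition on the singular values of $Y$. The lower bound shows that, in the stated range, TSVD is worse than the SCM in the worst case when $K\ll rp$ and $p\ll n$.

For example, let $r\ge2$ be fixed, $K=\lfloor p/2\rfloor$ and $n=p^3$. The minimax risk is of order $1/n$, Split SVD achieves $O(\sqrt p/n)$, and TSVD has risk of order $p/n$.

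## V. Conclusion

For bounded Gaussian covariances with a mutual linear structure of known dimension, we found the minimax spectral-norm risk for every number of groups. Order $p$ groups suffice for the rate $r/n$. Our efficient algorithm reaches this rate with order $p^2$ groups, and two lower bounds indicate that its dependence on $K$ and $r$ is essentially optimal.

The first of these bounds holds for all parameters but concerns only polynomials. We have not shown that a polynomial of logarithmic degree attains the Split SVD rate. The second concerns all polynomial-time algorithms, but requires a planted clique assumption and $n\ge Kp^2$. Extending it to smaller samples remains open.

## Appendix A

*Proof of Lemma 1.* Equip polynomials with the Fock inner product, for which $\|\sum_\alpha f_\alpha w^\alpha\|^2=\sum_\alpha\alpha!\,f_\alpha^2$. For matrix-valued polynomials, sum the squared norms of the entries.

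We use the bound of Schramm and Wein [10, Theorem 2.2] in generating function form. Suppose $X=M+W$, where $W$ is standard Gaussian and independent of $(\theta,M)$, and all moments are finite. Then every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E[f(X)\theta]\le\big(\mathbb Ef(X)^2\big)^{1/2}\|F^{\le D}\|,\qquad F(w)=\frac{\mathbb E[\theta e^{\langle w,M\rangle}]}{\mathbb Ee^{\langle w,M\rangle}},\tag{6}$$
where $F^{\le D}$ is the truncation of the formal series at degree $D$. By Cauchy–Schwarz, (6) extends to matrix-valued $f$ and $\theta$. By symmetry we may take $\theta=\Theta_1$, and we must show that $\|F^{\le D}\|\le1/(2\sqrt h)$.

**Reduction to one coupling.** Our data have the form $M+W$, where the samples in $M$ have conditional covariances $Q_k-I$. Let $s_{ki}$ and $t_{ki}$ be the first two blocks of $h$ formal variables attached to the sample $(k,i)$. Given the parameters, the mean of $e^{\langle w,M\rangle}$ is
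$$\exp\Big(\frac{|w|^2}2+\sum_{j=1}^rH_j\Big),\qquad H_j=\epsilon\sum_{k,i}z_{kj}(u_j^Ts_{ki})(v_j^Tt_{ki}).$$
The factor $e^{|w|^2/2}$ cancels in $F$. The terms of $F^{\le D}$ involve moments of the $z_{kj}$ of order at most $D/2+1\le D$. By (4), they can be computed as if all the $z_{kj}$ were independent. The couplings then factorize, and up to degree $D$,
$$F=\frac{rN}{1+B},\qquad N=\mathbb E[z_1uv^Te^H],\qquad 1+B=\mathbb Ee^H,$$
where $(z_k,u,v,H)$ describes a single coupling.

**Norms of the homogeneous parts.** Let $N_m,B_m$ be the parts of degree $2m$. Both vanish for $m=0$. Denote an independent copy by primes, and put $\rho=\langle u,u'\rangle\langle v,v'\rangle$ and $\chi_k=z_kz_k'$. The identity $\langle(u^Ts)^j,(u'^Ts)^j\rangle=j!\langle u,u'\rangle^j$ and the multinomial expansion give
$$\Big\langle\frac{H^m}{m!},\frac{H'^m}{m!}\Big\rangle=(n\epsilon^2\rho)^m\,[y^m]\prod_{k=1}^K(1-\chi_ky/n)^{-n},\tag{7}$$
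where $[y^m]$ extracts a coefficient. The mean of (7) is $\|B_m\|^2$. The mean of (7) multiplied by $\chi_1\rho$ is $\|N_m\|^2$.

The odd moments of $\chi_k$ vanish, and its even moments of positive order equal $r^{-2}$. Also $\binom{n+j-1}{j}\le n^j$. Hence the series $\mathbb E(1-\chi_ky/n)^{-n}$ and $\mathbb E[\chi_k(1-\chi_ky/n)^{-n}]$ have nonnegative coefficients, bounded respectively by those of
$$1+\frac{y^2}{r^2(1-y^2)}\qquad\text{and}\qquad\frac{y}{r^2(1-y^2)}.$$
At $y_0=r/\sqrt{2K}\le1/\sqrt2$, these functions are at most $1+1/K$ and $\sqrt2/r^2$.

Put $\gamma=n\epsilon^2/(hy_0)$. Since $\rho$ is independent of the $\chi_k$ and $0\le\mathbb E\rho^m\le(m/h)^m$, we obtain
$$\|B_m\|^2\le e\,m^m\gamma^m,\qquad \|N_m\|^2\le\frac{\sqrt2\,e\,(m+1)^{m+1}\gamma^m}{hr^2}.$$

**Division of the series.** For a homogeneous polynomial $f$ of degree $d$, let $[f]=\|f\|/\sqrt{d!}$. This is the Euclidean norm of its symmetric coefficient tensor. Symmetrization is a contraction, so $[fg]\le[f][g]$ for scalar $g$. From $m^m\le(2m)!$ and $(m+1)^{m+1}\le2(2m)!$,
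$$[B_m]\le2\gamma^{m/2},\qquad [N_m]\le\frac{3\gamma^{m/2}}{r\sqrt h}.$$
Our choice of $\epsilon$ ensures $D\sqrt\gamma\le1/10$. Expand $(1+B)^{-1}$ as a geometric series and use $\sqrt{(2m)!}\le D^m$ for $2m\le D$. This gives
$$\|F^{\le D}\|\le\frac{r\sum_{m\ge1}D^m[N_m]}{1-\sum_{m\ge1}D^m[B_m]}\le\frac{3/9}{(1-2/9)\sqrt h}<\frac1{2\sqrt h}.\qquad∎$$

## Appendix B

*Proof of Theorem 3.* Gaussianization follows Ma and Wu [16]. Cloning and orthogonal mixing are standard devices in such reductions, see [17]. The dependence on $r$ comes from hiding the planted signal among $r-1$ simulated ones.

Replacing $r$ by $\min\{r,\lfloor\sqrt K\rfloor\}$, we may assume that $r\le\sqrt K$ and that the risk is at most $Cp^{1-\tau}r/(n\sqrt K)$. Put
$$h=\lfloor p/2\rfloor,\quad\delta=\tau/5,\quad\pi=K^{-1/2-\delta},\quad s=h^{1/2-\delta},\quad\mu=1/\ln h,\quad\nu=\mu/\sqrt2.$$

**Step 1: Gaussian noise.** Let $\varphi$ be the standard normal density, and let $f_+$ be the density of $\mathcal N(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. For large $h$, the function $f_-=2\varphi-f_+$ is also a density. Replace each sign of the array by a draw from $f_+$ or $f_-$ accordingly. Uniform signs become exactly standard normal. Each planted entry becomes $\mathcal N(\mu,1)$ up to total variation $e^{-c\ln^2h}$. The total error is $o(1)$, and we neglect it from now on.

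Add and subtract a fresh standard Gaussian array, and divide by $\sqrt2$. This gives two arrays $G,G'$ with independent standard noises. Under the alternative, both have slice means $\nu\zeta_kab^T$.

**Step 2: Hiding and spreading the signal.** Call the planted triple $(\zeta^1,a_1,b_1)$. Draw independent triples $(\zeta^j,a_j,b_j)$, $j=2,\dots,r$, from the same law, and add $\nu\sum_{j\ge2}\zeta_k^ja_jb_j^T$ to the slice $G_k$.

Let $L$ be the power of two with $1/2<r\pi L\le1$. Divide the slices into $\lfloor K/L\rfloor$ blocks of size $L$, and mix each block by a normalized Hadamard matrix. Replace leftover slices by fresh noise. The new slices are $\Theta_k+W_k$, where the $W_k$ are independent and standard, and $\Theta_k\in\operatorname{span}\{a_jb_j^T\}$.

Consider the alternative. Let $N_k$ count the pairs $(k',j)$ with $k'$ in the block of $k$ and $\zeta_{k'}^j=1$, with $N_k=0$ for leftover slices. Say that $k$ *belongs to* $j$ if $N_k=1$ and the unique pair has second entry $j$. In that case $\Theta_k=\pm\nu a_jb_j^T/\sqrt L$. Put $\theta=\nu s/\sqrt L$, and note that
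$$\theta^2\ge\nu^2s^2r\pi\ge\frac{c\,p^{1-4\delta}r}{\sqrt K\,\ln^2p}.\tag{8}$$

With probability $1-o(1)$, all $|a_j|^2$ and $|b_j|^2$ lie in $[s/2,2s]$. Since $\mathbb EN_k^4\le15$, also $\sum_kN_k^4\le K\ln h$ with probability $1-o(1)$. On these events $\|\Theta_k\|_F\le2\theta N_k$, so
$$\sum_k\|\Theta_k\|_F^4\le16s^4K\ln h=o(n).\tag{9}$$

**Step 3: Producing samples.** Draw independent standard $h\times n$ matrices $X_k,W_k'$, and put $V_k=X_k/(3\sqrt n)$. All the $V_k$ are contractions with probability at least $1-Ke^{-n/2}$. If they are not, feed zeros to the estimator. Otherwise set
$$X_k'=(\Theta_k+W_k)V_k+W_k'(I_n-V_k^TV_k)^{1/2}.$$
Given $X_k$, this equals $B_kX_k$ plus standard noise, where $B_k=\Theta_k/(3\sqrt n)$. Stack $X_k'$ above $X_k$. Up to total variation $o(1)$, the columns are independent centered Gaussian vectors with covariance
$$\begin{pmatrix}I+B_kB_k^T&B_k\\B_k^T&I\end{pmatrix}.$$
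By (9), $\max_k\|B_k\|_2=o(1)$. By (3), deleting the terms $B_kB_k^T$ costs at most $8n\sum_k\|B_k\|_F^4=o(1)$ in KL divergence.

Append a standard normal coordinate if $p$ is odd, and divide the samples by $\sqrt2$. They are now within $o(1)$ in total variation of samples from a tuple in $\mathcal Y_r$ with off-diagonal blocks $\Theta_k/(6\sqrt n)$. Run the estimator, and multiply its corresponding blocks by $6\sqrt n$ to obtain $\widehat\Theta_k$.

**Step 4: Finding the planted signal.** Call $k$ *inaccurate* if $\|\widehat\Theta_k-\Theta_k\|_2>\theta/10$. By (8) and $4\delta<\tau$, we have $n\operatorname{Risk}(\widehat Y)=o(\theta^2)$. Markov's inequality shows that the expected number of inaccurate indices is $o(K)$. The exceptional events and total variation errors of Steps 2 and 3 add only $o(K)$ to this bounded count.

Under the alternative, the $r$ triples are exchangeable and enter the estimator's input only through the sum of their signals. Each index belongs to at most one of them. Hence the expected number of inaccurate indices belonging to $1$ is $o(K/r)$.

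The blocks belong to $1$ independently, each with probability $L\pi(1-\pi)^{rL-1}\ge c/r$. Since $K/(Lr)\ge K\pi\to\infty$, at least $cK/r$ indices belong to $1$ with probability $1-o(1)$. So, with probability $1-o(1)$, some accurate index belongs to $1$.

**Step 5: The test.** Let $\hat u_k,\hat v_k$ be leading singular vectors of $\widehat\Theta_k$. Reject the null hypothesis if
$$\max_{k,k'}|\hat u_k^TG'_{k'}\hat v_k|>\ln p.$$
The noise in $G'$ is independent of these vectors. Under either hypothesis, its contribution to all $K^2$ terms is at most $\ln p$ with probability $1-o(1)$. This controls the error under the null.

Under the alternative, take an accurate $k$ belonging to $1$. Then
$$\hat u_k^T\Theta_k\hat v_k\ge\|\Theta_k\|_2-\theta/5\ge0.3\,\theta,$$
so $|\hat u_k^Tab^T\hat v_k|\ge0.3s$. The block of $k$ contains an index $k'$ with $\zeta_{k'}=1$. For this pair the statistic is at least $0.3\nu s-\ln p$, which exceeds $\ln p$ for large $p$. ∎

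## Appendix C

*Proof of Lemma 2.* We follow the decoupling and chaining method of [18]. Put $\Xi=\sqrt nR$, with columns $\xi_k$. By (1), for fixed $a$ and $A$ and any $q\ge1$,
$$\|\langle\Xi a,A\rangle\|_{L_q}\le C\big(\sqrt q\,|a|+q\|a\|_\infty\big)\|A\|_F.\tag{10}$$
We claim that any two independent $l\times K$ matrices $\Xi,\Xi'$ satisfying (10) obey
$$\mathbb E\|\Xi^T\Xi'\|_2\le C\sqrt K\,\big(\mathbb E\|\Xi\|_2+\mathbb E\|\Xi'\|_2\big).\tag{11}$$

For $|a|\le1$, obtain $a_s$ by rounding each coordinate toward zero to a multiple of $2^{-s}$. Then $a_{-1}=0$, the vector $a_s$ determines $a_{s-1}$, and
$$|a_s-a_{s-1}|\le1,\qquad\|a_s-a_{s-1}\|_\infty\le2^{-s}.$$
The integer vector $2^sa_s$ has $\ell_1$ norm at most $4^s$. So for $s\ge0$ it takes at most $e^{q_s}$ values, where
$$q_s=4^s\ln\big(2e(1+K4^{-s})\big)\ge4^s.$$
Condition on $\Xi'$ and apply (10) with $q=q_s$ to get
$$\mathbb E\max_{|a|,|b|\le1}|\langle\Xi(a_s-a_{s-1}),\Xi'b_s\rangle|\le Cq_s2^{-s}\,\mathbb E\|\Xi'\|_2.$$
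The same bound, with $\Xi$ on the right, holds for $\langle\Xi a_{s-1},\Xi'(b_s-b_{s-1})\rangle$.

Sum these terms from $s=0$ to the first index $s_*$ with $4^{s_*}\ge16K$. The sum telescopes to $\langle\Xi a_{s_*},\Xi'b_{s_*}\rangle$, which differs from $\langle\Xi a,\Xi'b\rangle$ by at most $\frac12\|\Xi^T\Xi'\|_2$. Since $\sum_{s\le s_*}q_s2^{-s}\le C\sqrt K$, (11) follows.

Now let $T$ be a uniform random subset of the columns, and let $\Xi_T$ be $\Xi$ with the other columns set to zero. The off-diagonal part of $\Xi^T\Xi$ equals $4\,\mathbb E_T[\Xi_T^T\Xi_{T^c}]$. Thus (11) gives
$$\mathbb E\|\Xi\|_2^2\le\mathbb E\max_k|\xi_k|^2+C\sqrt K\,\mathbb E\|\Xi\|_2.\tag{12}$$

To bound the maximum we may take $Q_k=I$, since multiplication on both sides by $Q_k^{1/2}$ does not increase the Frobenius norm. Then $\xi_k=n^{-1/2}\sum_i\eta_i$, with $\eta_i=g_ig_i^T-I$ and standard Gaussian $g_i$. We have
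$$|\eta_1|^2=|g_1|^4-2|g_1|^2+p,\qquad \mathbb E\langle\eta_1,\eta_2\rangle^2=2p(p+1).$$
It follows that
$$\mathbb E|\xi_k|^2=p(p+1),\qquad\operatorname{Var}|\xi_k|^2\le2\operatorname{Var}|\eta_1|^2+4\,\mathbb E\langle\eta_1,\eta_2\rangle^2\le Cp^3.\tag{13}$$
By Gaussian hypercontractivity, the $L_4$ norm of a polynomial of degree four is at most nine times its $L_2$ norm. Therefore
$$\mathbb E\max_k|\xi_k|^2\le p(p+1)+CK^{1/4}p^{3/2}\le C(K+p^2).$$
The first assertion now follows from (12), and the second from (11). ∎

## Appendix D

*Proof of Theorem 6.* In this appendix $Y,S,R$ are written in vech coordinates. Since $\frac12\|A\|_F^2\le|\operatorname{vech}A|^2\le\|A\|_F^2$, the first bound of Lemma 2 still holds.

**Upper bound.** TSVD is the least squares fit to $S$ among tuples of affine dimension at most $r$. Hence
$$\|\widehat Y-Y\|_F^2\le2\langle R,\widehat Y-Y\rangle\le2\sqrt{2r+2}\,\|R\|_2\|\widehat Y-Y\|_F,$$
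and Lemma 2 gives the claim.

**The example.** Put
$$d=r-1,\quad t=\Big\lfloor\frac K{4d}\Big\rfloor,\quad\eta=\frac1{200},\quad\lambda^2=\eta^2\min\Big\{\frac t2,\frac{p^2}n\Big\}.$$
For small enough $c_0$ we have $t\ge K/(8d)$, $\lambda^2\ge K/n$ and $d\le p(p-1)/2$.

Choose distinct symmetric matrices $E_1,\dots,E_d$, each having one pair of off-diagonal ones and zeros elsewhere, and let $e_j=\operatorname{vech}E_j$. Form $d$ clusters of $2t$ groups. In cluster $j$, give $t$ groups each of the two covariances
$$\eta I\pm\frac{\lambda}{\sqrt{2t}}E_j.$$
The remaining groups, at least $K/2$ of them, have covariance $I$. This tuple belongs to $\mathcal Y_r$.

Let $w_j$ be the unit vector with the corresponding entries $\pm1/\sqrt{2t}$ on cluster $j$ and zeros elsewhere. Its entries sum to zero, and $Yw_j=\lambda e_j$, $Y^Te_j=\lambda w_j$. Denote the centered matrix of SCMs by $S'$. Cauchy–Schwarz in its SVD gives
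$$|e_j^T\widehat Yw_j|\le\frac{|S'^Te_j|\,|S'w_j|}{\sigma_r(S')}.\tag{14}$$

**The numerator.** Every entry of an SCM has variance at most $2/n$. In the clusters, $\mathbb E\|S_k-Q_k\|_F^2\le8\eta^2p^2/n$. Hence
$$\mathbb E|S'^Te_j|^2\le\lambda^2+\frac{2K}n\le3\lambda^2,\qquad\mathbb E|S'w_j|^2\le\frac{9\eta^2p^2}n.$$
By Markov's inequality, with probability at least $3/4$ the numerators in (14) sum to at most $21d\lambda\eta p/\sqrt n$.

**The denominator.** Let $R_0$ consist of the columns of $R$ with $Q_k=I$. The corresponding columns of $S'$ differ from $R_0$ by a matrix of rank at most one, so
$$K\sigma_r(S')^2\ge K\sigma_{r+1}(R_0)^2\ge\|R_0\|_F^2-r\|R_0\|_2^2.$$
By (13), Chebyshev's inequality and $K\ge2/c_0$, we have $\|R_0\|_F^2\ge Kp^2/(8n)$ with probability at least $7/8$. By Lemma 2 and $K\le p^2$, we have $\|R_0\|_2^2\le Cp^2/n$ with probability at least $7/8$. Since $r\le c_0K$, both events together imply $\sigma_r(S')\ge p/(4\sqrt n)$.

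**The risk.** With probability at least $1/2$, (14) now gives $\sum_je_j^T\widehat Yw_j\le84\eta d\lambda\le d\lambda/2$. Each entry of a matrix is bounded by its spectral norm, so on this event
$$\frac{d\lambda}2\le\sum_je_j^T(Y-\widehat Y)w_j\le\sqrt d\,\Big(\sum_k\|\widehat Q_k-Q_k\|_2^2\Big)^{1/2}.$$
The risk is therefore at least $d\lambda^2/(8K)\ge c\min\{1,rp^2/(nK)\}$. ∎
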